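# Which networks can hide a clique? Anomaly detection using egonets in arbitrary backgrounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** A clique hidden in a dense Erdős–Rényi network is believed to be out of reach of efficient methods unless it has about $\sqrt n$ nodes. We determine which backgrounds create this barrier. The background is an arbitrary unknown graph from a hereditary class, with degrees bounded away from $n$, and only the location of the clique is random. There are exactly three cases. If the class omits a split graph and a co-bipartite graph, a clique of any growing sublinear size can be list-recovered in polynomial time. If it omits a co-bipartite graph but contains all split graphs, the threshold has order $\log n$. Otherwise the problem is at least as hard as classical planted clique. The method is built on egonets and fits no model. We also prove a dichotomy for smooth latent variable models: the barrier disappears if the edge probability vanishes somewhere, and persists otherwise, assuming the planted clique conjecture.

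**Keywords:** Egonet, Anomaly Detection, Planted Clique, Semirandom Model, Hereditary Graph Class, Degree Heterogeneity.

## 1 Introduction

A small group of agents who all interact with one another can signal collusion in a market or coordination on a social platform. How hard such a group is to find depends on the network around it. Most of the theory takes this background to be an Erdős–Rényi graph, while real networks have geometry, transitivity and very unequal degrees.

Sengupta (2018) proposed finding anomalous cliques through *egonets*, the subgraphs spanned by the neighbors of single nodes, and left two issues open. The method needs a fitted null model, and its conclusions can depend on that choice. It also performed much better under some models than under others of the same density, a phenomenon singled out for future study in Remark 5.3 of that paper. This leads to two questions.

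1. Can a small clique be identified without any model for the background?
2. What feature of a background makes this task hard?

To state them precisely, let $H$ be a fixed unknown graph on $n$ nodes. Choose a set $\mathcal C$ of $m$ nodes uniformly at random, and join all its pairs to obtain the observed graph $G$. This model is due to Feige (2021). Since $H$ may already contain cliques that look planted, we ask for a polynomial-length list of sets that includes $\mathcal C$.

A simple example shows our approach. Place the nodes around a circle and join those at distance at most a tenth of the circumference. This background has cliques of linear size, so a small planted clique is not unusual in size. However, the egonets of two distant nodes have no edges between them. By examining a few egonets, we can therefore *mark* many pairs on which edges should not occur. The clique puts edges on many marked pairs, and it stands out among the marked edges.

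We show that no geometry is needed for this to work. It is enough that one suitable pattern is absent or rare. A graph is *co-bipartite* if its nodes can be divided into two cliques, and *split* if they can be divided into a clique and an independent set. A class of graphs is *hereditary* if it is closed under deleting nodes. Our main result, Theorem 3.4, classifies all hereditary classes as in Table 1.

| Class of backgrounds | Clique size needed in polynomial time | Obstruction |
|---|---|---|
| Omits a co-bipartite graph and a split graph | any $m\to\infty$ | none |
| Omits a co-bipartite graph, contains all split graphs | order $\log n$ | statistical |
| Contains all co-bipartite graphs | at least $n^{1/2-o(1)}$ | computational |

Table 1: The classification for $m=o(n)$ and degrees bounded away from $n$. Only the last row uses the planted clique conjecture.

We next review related work. For Erdős–Rényi backgrounds, the scale $\sqrt n$ of Alon et al. (1998) has not been improved; see Kunisky and Mao (2026) for recent progress on constants. Results for the semirandom model of Feige and Kilian (Buhai et al., 2023) and for dense random intersection graphs (Göbel et al., 2025) also require at least this scale. The closest work is Agrimonti et al. (2025). They use our model and degree condition with no restriction on patterns, and find a linear-size clique when $m$ is linear in $n$. Avrachenkov et al. (2025) study random geometric backgrounds. Bogerd et al. (2021) obtain statistical limits for planted communities in inhomogeneous random graphs, and Bogerd et al. (2020) ask how inhomogeneity affects the computational problem.

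Several of our tools have precedents. Deriving a nearly empty or nearly complete pair of sets from a missing pattern goes back to Erdős and Hajnal (1989); see also Fox and Sudakov (2009). Our marking step resembles the container method of Kleitman and Winston (1982), and the regularity lemmas for bounded VC-dimension (Lovász and Szegedy, 2010; Fox et al., 2019). We make it stable by a random threshold, as in Impagliazzo et al. (2022). Growing a solution from a few guessed nodes appears in Alon et al. (1998) and Bhaskara et al. (2010). Split and co-bipartite graphs are also known as minimal classes in the enumeration of hereditary properties (Alekseev, 1992; Bollobás and Thomason, 1997).

Our contribution is the classification and the marking lemma behind it, both new to our knowledge. At logarithmic size and above, the method also recovers arbitrary dense anomalies. In *every* hereditary class other than the class of all graphs, a variant finds a clique of size $m^{\Omega(1)}$ when $m\le n^{1-\Omega(1)}$, with no degree condition.

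Section 2 describes the method and Section 3 states its guarantees. Section 4 treats random network models, Section 5 gives examples, and Section 6 discusses limitations. Proofs are in the supplementary material.

## 2 The marked egonet method

We allow anomalies other than cliques. Let $J$ be an unknown graph on $m$ nodes with minimum degree at least $qm$, where $q>0$ is fixed. Map it into $[n]$ by a uniformly random injection with image $\mathcal C$, and add its edges to $H$ to obtain $G$. For a clique we take $q=1/2$. We treat $m$ as known, since one can try each of its admissible values.

A *pattern* is a graph $F$ on $[f]$, with $f\ge2$ fixed. Its density $t(F,H)$ is the fraction of tuples $x\in[n]^f$ that have distinct entries and satisfy $x_ix_j\in H\iff ij\in F$.

The method takes $f$ and a number $\tau$ with $m/n\le\tau\to0$, which will bound the density of some pattern. It does not need the pattern itself. Set

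$$
\ell=\binom f2,\qquad \theta=\tau^{1/(10(\ell+1))},\qquad \mu=\frac{\theta^{\ell+1}}4,\qquad r=\left\lceil\frac{8\log n}{\log(1/\theta)}\right\rceil. \tag{1}
$$

The first step builds a symmetric set $\Gamma$ of *marked* pairs of distinct nodes. The *color* of a pair $(x,y)$ records whether $x=y$, whether the nodes are adjacent, and whether the pair is currently marked. There are five colors.

> **Input:** a graph on $[n]$. Start with $\Gamma=\emptyset$ and repeat $\lceil\mu^{-3}\rceil$ times:
>
> 1. Draw independent uniform *anchors* $z_1,\dots,z_{f-2}\in[n]$, and a uniform $s\in[2\theta,3\theta]$.
> 2. Divide the nodes $x$ into cells according to the colors of $(x,z_1),\dots,(x,z_{f-2})$.
> 3. For each pair of cells $X,X'$, possibly equal, let $N$ count the unmarked ordered pairs of distinct nodes in $X\times X'$. Let $b$ count the adjacent pairs among these.
> 4. Mark all pairs between $X$ and $X'$ whenever $N\ge\mu n^2$ and $b\le sN$.
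>
> **Algorithm 1:** Marking.

Let $G_\Gamma$ consist of the marked edges of $G$, and define $H_\Gamma$ likewise. A node is *light* if its degree in $G_\Gamma$ is at most $\sqrt\theta\,n$. For a set $U$ of *seeds*, define

$$
S(U)=\{\text{light nodes with at least } r \text{ neighbors in } U \text{ in the graph } G_\Gamma\}.
$$

These are the light nodes that lie in the marked egonets of at least $r$ seeds.

To complete a partial solution $T$, we compare it with the population $V$ from which it was sampled. With $\deg_G(v,T)$ the number of neighbors of $v$ in $T$, put

$$
D(v;T,V)=\frac{\deg_G(v,T)}m-\frac{\deg_G(v,V)}n.
$$

With $\beta$ as in Assumption 3.1 below, set

$$
\eta=\frac{q\beta}{20},\qquad a=\frac{\beta\eta}2,\qquad \gamma=\frac{a^\ell}{2\ell}. \tag{2}
$$

Let $C_1$ be a sufficiently large integer depending on these constants.

> **Input:** $G$ and $m$. Run Algorithm 1, and let $Y$ be the set of nodes of $\Gamma$-degree at least $\gamma n$. Repeat $n\lceil(2n/m)^{C_1r}\rceil$ times:
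>
> 1. Draw a uniform set $U\subset[n]$ of size $C_1r$, and set $\mathcal C_1=S(U)\cap Y$.
> 2. Set $\mathcal C_2=\mathcal C_1\cup\{v:D(v;\mathcal C_1,Y)>2\eta\}$.
> 3. Add $\mathcal C_3=\{v:D(v;\mathcal C_2,[n])>2\eta\}$ to the list.
>
> **Algorithm 2:** Recovery.

**Remark 2.1. Very small cliques:** When $m=O(\log n)$ the scores $D$ can be too noisy, and we use a *closure variant*. For every seed set $U$ of size at most a suitable constant, we replace $U$ by $U\cup S(U)$ until it stops changing, and list the result.

**Remark 2.2. Lists and detection:** A single answer cannot be demanded in general. If $H$ is one randomly placed $m$-clique, the two cliques of $G$ are interchangeable. When $\mathcal C$ is the only $m$-clique of $G$, checking the list identifies it. When the background has no $m$-clique, the same check is a test with no false alarms.

## 3 Theory under arbitrary backgrounds

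"With high probability" means with probability tending to one, uniformly over the backgrounds and anomalies allowed in the statement.

**Assumption 3.1.** Every node of $H$ has at least $\beta n$ non-neighbors other than itself, where $\beta>0$ is fixed.

**Remark 3.1.** Some such condition is needed, because planting leaves no trace at a node that is already adjacent to everything.

### 3.1 Guarantees for marking

Call a tuple $x\in[n]^f$ with distinct entries *$F$-completable* if the graph it induces in $H$ can be turned into $F$, as a labeled graph, by adding edges at unmarked pairs only.

**Lemma 3.1.** *Suppose $m/n\le\tau\to0$, and let $\Gamma$ be the output of Algorithm 1 on $H$.*

1. *At most $3\theta n^2$ ordered pairs are both marked and adjacent in $H$.*
2. *If $t(F,H)\le\tau$, then with high probability the fraction of $F$-completable tuples is at most $4^\ell\theta$.*
3. *With high probability, Algorithm 1 on $G$, with the same random choices, returns the same $\Gamma$.*

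**Remark 3.2.** Marked edges are few, yet the marked pairs block almost every way of creating $F$ by adding edges. By part 3, the marks may be treated as independent of the anomaly. This is what allows anomalies far too small for a union bound over the possible outputs.

### 3.2 Guarantees for recovery

**Theorem 3.1.** *Fix a co-bipartite pattern $F$ and $\beta,q>0$. There is a constant $C$ with the following property. Suppose Assumption 3.1 holds, $m\ge C\log n$, and*
$$\max\{t(F,H),\,m/n\}\le\tau\to0.$$
*Then Algorithm 2 lists $\mathcal C$ with high probability, in time*
$$n^{C\log(n/m)/\log(1/\tau)}.$$

**Remark 3.3.** If $t(F,H)\le n^{-\delta}$ for a fixed $\delta>0$, take $\tau=\max\{n^{-\delta},m/n\}$. The running time is then polynomial throughout the range $C\log n\le m=o(n)$.

**Theorem 3.2.** *Fix a co-bipartite pattern $F_1$, a split pattern $F_2$, and $\delta\in(0,1)$. Suppose Assumption 3.1 holds and both patterns have density at most $n^{-\delta}$ in $H$. If the anomaly is a clique, $m\to\infty$ and $m=O(\log n)$, then the closure variant, with $f$ large enough and $\tau=n^{-\delta}$, lists $\mathcal C$ in polynomial time with high probability.*

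If we only ask for some large clique, any rare pattern suffices and the degree condition can be dropped.

**Theorem 3.3.** *For every pattern $F$ and $\delta\in(0,1)$ there are $c>0$ and a polynomial-time algorithm with the following property. If $t(F,H)\le n^{-\delta}$ and the anomaly is a clique with $m\to\infty$ and $m\le n^{1-\delta}$, then with high probability the algorithm returns a clique of $G$ of size at least $m^c$.*

### 3.3 The classification

Our computational lower bounds use the following standard hypothesis.

**Assumption 3.2 (planted clique conjecture).** Fix $p\in(0,1)$ and $\epsilon>0$, and let $m\le n^{1/2-\epsilon}$. No sequence of polynomial-size circuits distinguishes $G(n,p)$ from $G(n,p)$ with a planted $m$-clique with both error probabilities tending to zero.

Call a sequence $m=m_n$ *recoverable* in a class $\mathcal H$ if, for every $\beta>0$, some randomized polynomial-time algorithm lists the planted clique with high probability for all $H\in\mathcal H$ satisfying Assumption 3.1.

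**Theorem 3.4.** *Let $\mathcal H$ be a hereditary class, and let $m\to\infty$ with $m=o(n)$.*

1. *If $\mathcal H$ omits some co-bipartite graph and some split graph, then $m$ is recoverable.*
2. *If $\mathcal H$ omits some co-bipartite graph but contains all split graphs, then $m$ is recoverable when $m/\log n\to\infty$. For a given $\beta$, the bound $m\ge C\log n$ suffices. It is not recoverable when $m\le\frac12\log_2n$, even if unlimited time is allowed for producing a polynomial-length list.*
3. *If $\mathcal H$ contains all co-bipartite graphs, then under Assumption 3.2 no sequence with $3\log_2n\le m\le n^{1/2-\epsilon}$ is recoverable.*

**Remark 3.4.** Under Assumption 3.2, the conclusion of Theorem 3.3 fails for the class of all graphs. Indeed, $G(n,1/2)$ has only logarithmic cliques, so that conclusion would give a test for $m=\lfloor n^{1/3}\rfloor$. Every other hereditary class omits a pattern, so this is the only exception.

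## 4 Extension to random network models

A sparse model with at most $n^{2-\delta}$ edges is covered by Section 3 whenever Assumption 3.1 holds, since a single edge is both split and co-bipartite. A dense random model may contain every pattern with constant density. We show that variation in its edge probabilities can still remove the barrier.

Draw positions $x_1,\dots,x_n$ independently from a law $\nu$ on a compact metric space. Join $i$ and $j$ independently with probability $W(x_i,x_j)$. The positions, $\nu$ and $W$ are unknown. Under $H_0$ we observe this graph, and under $H_1$ we observe it with a uniformly placed $m$-clique.

**Assumption 4.1.** The kernel $W$ is symmetric and Lipschitz, with $0\le W<1$. There are $c_0>0$ and $d\ge0$ such that every ball of radius $s\le1$ has measure at least $c_0s^d$.

**Theorem 4.1.** *Let Assumption 4.1 hold, and fix $\epsilon\in(0,1/2)$.*

1. *If $\min W=0$, there is a polynomial-time algorithm, depending only on $d$ and $\epsilon$, that with high probability returns nothing under $H_0$ and returns exactly $\mathcal C$ under $H_1$, whenever $n^\epsilon\le m\le n^{1-\epsilon}$.*
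2. *If $\min W>0$ and $m\le n^{1/2-\epsilon}$, then under Assumption 3.2 no polynomial-time test has both error probabilities tending to zero.*

Consider the five models simulated by Sengupta (2018), with labels drawn at random. A Poisson edge of mean $\lambda$ is present with probability $W=1-e^{-\lambda}<1$.

- **Chung–Lu model and degree corrected blockmodel:** The degree parameters follow a Beta(1,5) law, so $\min W=0$. Cliques of size $n^\epsilon$ can be found in polynomial time.
- **Erdős–Rényi model, stochastic blockmodel and popularity adjusted blockmodel:** The parameters take finitely many positive values, so $\min W>0$. The barrier at $\sqrt n$ remains.

**Remark 4.1.** The same division appears in that paper's tables. With $n=2000$, $m=10$ and level 1%, the reported detection rates are about 82% and 79% in the first group, and between 5% and 8% in the second. Theorem 4.1 is an asymptotic counterpart of this observation, valid across all efficient methods.

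## 5 Case studies with graph classes

- **Geometric networks.** Suppose adjacency is decided by a fixed set of polynomial inequalities in finitely many node attributes, whose values are arbitrary. The neighborhoods then have bounded VC-dimension. There are split and co-bipartite graphs of arbitrarily large VC-dimension, so every class of bounded VC-dimension falls under case 1 of Theorem 3.4.
- **Triadic closure.** In a $c$-closed graph (Fox et al., 2020), two nodes with $c$ common neighbors are adjacent. The class omits $K_{c+2}$ minus an edge, which is split and co-bipartite. This is case 1.
- **Hierarchies.** Comparability graphs omit the 3-sun, which is split, and the complement of the 6-cycle, which is co-bipartite. This is case 1, although these graphs have unbounded VC-dimension and can have exponentially many maximal cliques.
- **Chordal and weakly chordal graphs.** Both classes contain all split graphs and omit the complement of the 6-cycle. This is case 2.
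- **Perfect graphs and claw-free graphs.** Both classes contain all co-bipartite graphs. This is case 3.

Changing $n^{2-\delta}$ pairs of $H$ before planting changes pattern densities by $O(n^{-\delta})$. The positive results therefore survive such changes, as long as Assumption 3.1 still holds.

## 6 Discussion

For a randomly located clique, the $\sqrt n$ barrier requires a specific kind of background. Under the degree condition, every fixed co-bipartite pattern must occur with density $n^{-o(1)}$. If even one is polynomially rare, egonets locate anomalies of logarithmic size with no null model.

The exponents in our running times are large, and we have not studied the algorithms empirically. The computational lower bounds are conditional, and the random location of the anomaly is used throughout. The best exponent for a given pattern, and backgrounds with degrees $n-o(n)$, remain open.

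## Supplementary material

We use the Chernoff and Hoeffding inequalities, which also hold for sampling without replacement. Throughout, $n$ is sufficiently large.

### Proof of Lemma 3.1

**Proof of 1.** Each pair becomes marked at most once. Among the pairs newly marked between two cells, at most a fraction $s\le3\theta$ are edges. Summing over cells and rounds gives the bound.

**Proof of 2.** Marking can only reduce the number of completable tuples. Suppose their fraction exceeds $4^\ell\theta$ at the start of a round. We show that, with conditional probability at least $\mu$, the round marks at least $\mu n^2$ new ordered pairs.

The *type* of a tuple with distinct entries is the list of the colors of its $\ell$ pairs. Write $t(\pi)$ for the fraction of $[n]^f$ having type $\pi$. There are at most $4^\ell$ types, so some completable type $\pi_0$ has $t(\pi_0)>\theta$.

One at a time, change the edges of $F$ missing from $\pi_0$ from unmarked non-edges to unmarked edges. This gives types $\pi_0,\dots,\pi_j$ with $j\le\ell$. Every tuple of the last type induces $F$, so
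$$t(\pi_j)\le\tau<\theta^{\ell+1}.$$
Hence there is a first index $i$ with $t(\pi_{i+1})\le\theta\,t(\pi_i)$. For this index, $t(\pi_i)\ge\theta^{\ell+1}=4\mu$.

Let $u,v\in[f]$ be the two positions whose pair changes at this step. Put the anchors $z$ in the other positions. Let $A(z)$ and $B(z)$ be the fractions of pairs in $[n]^2$ which, placed at positions $u,v$, give types $\pi_i$ and $\pi_{i+1}$ respectively. Then
$$
\mathbb E\left[A(z)-\frac{B(z)}{2\theta}\right]=t(\pi_i)-\frac{t(\pi_{i+1})}{2\theta}\ge2\mu.
$$
The variable in brackets is at most one, so it is at least $\mu$ with probability at least $\mu$. On this event,
$$A(z)\ge\mu,\qquad B(z)\le2\theta A(z).$$

Since $A(z)>0$, the colors among the anchors agree with $\pi_i$. Let $X,X'$ be the cells that $\pi_i$ prescribes for positions $u,v$. Then $X\times X'$ contains exactly $A(z)n^2$ unmarked non-edges and $B(z)n^2$ unmarked edges. Both conditions of step 4 hold, which proves the claim.

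At most $1/\mu$ rounds can mark $\mu n^2$ new pairs. The probability that the completable fraction still exceeds $4^\ell\theta$ at the end is therefore at most
$$P\left[\mathrm{Binomial}(\lceil\mu^{-3}\rceil,\mu)\le1/\mu\right]\to0.$$

**Proof of 3.** Fix the planting, and suppose the two runs agree at the start of a round. With probability at least $1-fm/n$, no anchor lies in $\mathcal C$. The runs then have the same cells and the same counts $N$.

Their counts $b$ differ by at most $m^2$. For a pair of cells with $N\ge\mu n^2$, the decisions differ only if $s$ lies between the two values of $b/N$. This has probability at most $m^2/(\theta\mu n^2)$. There are at most $25^f$ pairs of cells, so the runs ever disagree with probability at most
$$
\lceil\mu^{-3}\rceil\left(f\tau+\frac{25^f\tau^2}{\theta\mu}\right)=O(\tau^{7/10})\to0. \qquad\square
$$

**Conventions for Theorems 3.1–3.3.** By part 3, we may analyze the algorithms using the $\Gamma$ computed from $H$. We condition on such a $\Gamma$ satisfying parts 1 and 2. The planting remains uniform. Part 1 and the bound $m\le\sqrt\theta\,n/2$ give two facts.

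- **(L1)** At most $6\sqrt\theta\,n$ nodes have $H_\Gamma$-degree above $\sqrt\theta\,n/2$. All other nodes are light, wherever the anomaly is placed.
- **(L2)** A node outside $\mathcal C$ has the same neighbors in $G_\Gamma$ and $H_\Gamma$. If it is light, its $H_\Gamma$-degree is at most $\sqrt\theta\,n$.

### Proof of Theorem 3.1

Write $\mathrm{non}(v,V)$ for the number of nodes in $V\setminus\{v\}$ that are not adjacent to $v$ in $H$. Let $Z=[n]\setminus Y$.

**Step 1: $Z$ spans few non-edges.** Divide $F$ into nonempty cliques $P$ and $Q$. Let $g(x,y)$ indicate that $x,y$ are distinct non-adjacent nodes of $Z$. Suppose its mean over $[n]^2$ is at least $a$. Two applications of Jensen's inequality give, for uniform $x\in[n]^f$,
$$
\mathbb E\prod_{i\in P,\,j\in Q}g(x_i,x_j)\ge a^{|P||Q|}\ge a^\ell.
$$
Tuples in $Z^f$ with a repeated entry or a marked pair form a fraction at most $\ell/n+\ell\gamma$ of $[n]^f$. Every other tuple counted above is $F$-completable, since its edges lie within $P$ or within $Q$. By (2), the completable fraction is at least $a^\ell/3$. This contradicts Lemma 3.1, because $\theta\to0$.

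Thus $Z$ spans fewer than $an^2$ ordered non-edges. Consequently the set
$$Z_0=\{v\in Z:\mathrm{non}(v,Z)\ge\beta n/2\}$$
has at most $\eta n$ nodes. By Assumption 3.1,
$$
\mathrm{non}(v,Y)\ge\beta n/2\qquad\text{for all }v\in Z\setminus Z_0. \tag{3}
$$

**Step 2: The anomaly is a representative sample.** If $C$ is large enough, the following hold with high probability, for both $V=Y$ and $V=[n]$.

- (a) Every node $v$ satisfies $|\deg_H(v,\mathcal C\cap V)/m-\deg_H(v,V)/n|\le\eta$.
- (b) Every $v\in\mathcal C$ gains at least $m\,(q\,\mathrm{non}(v,V)/n-\eta)$ new neighbors in $V$.
- (c) Every $v\in\mathcal C\cap Y$ has at least $q\gamma m/2$ neighbors in $\mathcal C$ in the graph $G_\Gamma$.
- (d) $|\mathcal C\cap Z_0|\le2\eta m$.
- (e) At most $\eta m/2$ nodes of $\mathcal C$ are not light.

For (b) and (c), condition on which node of $J$ is mapped to $v$. Its neighbors are then mapped to a uniform subset of $[n]\setminus\{v\}$ of size at least $qm$. Each inequality in (a)–(d) therefore fails with probability $e^{-\Omega(m)}$, and a union bound over nodes applies. Statement (e) follows from (L1) and Markov's inequality.

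**Step 3: Good seeds are drawn.** Call $U$ *good* if $\mathcal C_1=S(U)\cap Y$ is contained in $\mathcal C$ and misses at most $\eta m$ nodes of $\mathcal C\cap Y$. Put $r'=C_1r$. Since $r=o(\log n)$, we have $r'\le m/2$.

Let $U$ be a uniform $r'$-subset of $\mathcal C$. Averaged over the planting, it is a uniform $r'$-subset of $[n]$. By (L2) and (1),
$$
P[S(U)\not\subset\mathcal C]\le n\,2^{r'}\theta^{r/2}\le n\theta^{r/4}\le1/n.
$$
So, with high probability over the planting, the conditional probability of this event is at most $1/2$.

By (c) and Chernoff's inequality, each $v\in\mathcal C\cap Y$ has fewer than $r$ $G_\Gamma$-neighbors in $U$ with probability at most $\eta/8$, provided $C_1$ is large enough. With probability at least $3/4$, there are at most $\eta m/2$ such nodes. Together with (e), this shows that $U$ is good with conditional probability at least $1/4$.

A uniform $r'$-subset of $[n]$ lies in $\mathcal C$ with probability at least $(m/2n)^{r'}$. Hence Algorithm 2 draws a good set with high probability.

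**Step 4: Completion.** Let $V\in\{Y,[n]\}$, and let $T\subset\mathcal C\cap V$ miss at most $3\eta m$ nodes of $\mathcal C\cap V$. For $v\notin\mathcal C$, statement (a) gives
$$D(v;T,V)\le\eta.$$
For $v\in\mathcal C$, statements (a) and (b), with $\deg_G(v,V)\le\deg_H(v,V)+m$, give
$$
D(v;T,V)\ge\frac{q\,\mathrm{non}(v,V)}n-5\eta-\frac mn.
$$
This is at least $4\eta$ if $\mathrm{non}(v,V)\ge\beta n/2$.

Take a good seed set and apply these bounds with $(T,V)=(\mathcal C_1,Y)$. They show that $\mathcal C_2\subset\mathcal C$ and, by (3), that $\mathcal C_2$ contains $\mathcal C\cap(Z\setminus Z_0)$. By (d), $|\mathcal C\setminus\mathcal C_2|\le3\eta m$. A second application, with $(T,V)=(\mathcal C_2,[n])$, gives $\mathcal C_3=\mathcal C$.

Algorithm 1 takes polynomial time because $\tau\ge1/n$. Since $r=O(\log n/\log(1/\tau))$ and $\log(n/m)\ge\log(1/\tau)$, the total time is as stated. $\square$

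### Proof of Theorem 3.2

Adding nodes to a pattern cannot increase its density. We may therefore assume that both patterns have node set $P\cup Q$ with $|P|=|Q|=h$, where $P$ is a clique in both, while $Q$ is a clique in $F_1$ and an independent set in $F_2$. Take $f=2h$. Now $\theta$ is a fixed negative power of $n$, and $r$ is a constant.

**Step 1: The closure stays inside $\mathcal C$.** By (L1), all nodes of $\mathcal C$ are light with high probability. By (L2),
$$P[S(\mathcal C)\not\subset\mathcal C]\le nm^r\theta^{r/2}\le m^rn^{-3}\to0.$$
It remains to find a bounded seed set in $\mathcal C$ whose closure covers $\mathcal C$. Note that every marked pair inside $\mathcal C$ is an edge of $G_\Gamma$.

**Step 2: Nodes with few marks.** Call two distinct nodes *free partners* if their pair is an unmarked non-edge of $H$. Call an $h$-set *bad* if it spans no marked pair and has at least $(\beta/4)^hn$ common free partners.

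By Ramsey's theorem, any $4^h$ nodes contain a clique or an independent set of size $h$. By averaging, the common free partners of a bad set contain $\Omega(n^h)$ such sets. Place the bad set at positions $P$ and one of these sets at positions $Q$. There are no edges between the two parts, and all pairs touching $P$ are unmarked. The tuple is therefore $F_1$-completable if the second set is a clique, and $F_2$-completable if it is independent.

By Lemma 3.1 there are $O(\theta n^h)$ bad sets. The probability that $\mathcal C$ contains one is $O(\theta m^h)\to0$. Assume that it contains none.

Let $Z$ be the set of nodes of $\Gamma$-degree below $\beta n/2$. Each has at least $\beta n/2$ free partners. Put $k=\lceil4h/\beta\rceil$, and consider any $k$ nodes of $Z$. If $d_y$ of them are free partners of $y$, Jensen's inequality gives
$$
\frac1n\sum_y\frac{\binom{d_y}h}{\binom kh}\ge\frac1n\sum_y\left(\frac{(d_y-h)_+}k\right)^h\ge(\beta/4)^h.
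$$
So some $h$ of these nodes have at least $(\beta/4)^hn$ common free partners. It follows that the graph $\Gamma[\mathcal C\cap Z]$ has no independent set of size $k$.

Remove $r$ successive maximal independent sets from this graph, and call their union $U_1$. Then $|U_1|\le rk$, and every remaining node has a $\Gamma$-neighbor in each removed set. Hence
$$\mathcal C\cap Z\subset U_1\cup S(U_1).$$

**Step 3: Nodes with many marks.** With probability $1-me^{-\Omega(m)}\to1$, every node of $\mathcal C\setminus Z$ has at least $\beta m/4$ $\Gamma$-neighbors in $\mathcal C$. Let $U_2$ be a uniform subset of $\mathcal C$ of sufficiently large constant size. Each such node lies outside $S(U_2)$ with probability at most $\beta/8$. Some choice of $U_2$ therefore misses at most $\beta m/8$ of them.

Starting from $U_1\cup U_2$, one closure step leaves at most $\beta m/8$ nodes of $\mathcal C$ uncovered, all outside $Z$. Each of them has at least $\beta m/8\ge r$ covered $\Gamma$-neighbors, so the next step covers $\mathcal C$. There are polynomially many seed sets of this bounded size. $\square$

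### Proof of Theorem 3.3

Take $\tau=n^{-\delta}$, so that $r$ is a constant and $\theta\le n^{-8/r}$. Put $\rho=m^{-1/(4r)}$, and let $Z$ be the set of nodes of $\Gamma$-degree below $\rho n$.

**Case 1: $|Z|\ge n/2$.** Sample $k=\lfloor\rho^{-1/(3f)}\rfloor$ independent uniform nodes of $Z$. The probability of a repeated node or a marked pair is $O(k^2(\rho+1/n))\to0$. The probability of an $F$-completable tuple is $O(k^f\theta)\to0$. An independent $f$-tuple with no marked pair is $F$-completable. So with high probability the sample has no independent set of size $f$, in $H$ or in $G$.

In such a graph one can find a clique of size at least $k^{1/f}/2$ by the usual Ramsey argument. For $f=2$ the whole graph is a clique. For $f>2$, if some node has at least $k^{1-1/f}$ non-neighbors, recurse on them with $f-1$ in place of $f$. Otherwise the greedy algorithm gives a clique of size at least $k/(k^{1-1/f}+1)$.

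**Case 2: $|Z|<n/2$.** The algorithm returns the largest clique among the sets $S(U)$ with $|U|=r$.

Let $Y_0$ consist of the nodes outside $Z$ with $H_\Gamma$-degree at most $\sqrt\theta\,n/2$. By (L1), these nodes are light and $|Y_0|\ge n/3$. For a uniform $U\in[n]^r$, let $Y_0(U)$ be the set of its common $\Gamma$-neighbors in $Y_0$. Then
$$\mathbb E|Y_0(U)|\ge\rho^rn/3=m^{-1/4}n/3.$$

Call $U$ *useful* if the following three conditions hold.

- Its entries are distinct.
- $|Y_0(U)|\ge m^{-1/4}n/6$.
- No node of $H_\Gamma$-degree at most $\sqrt\theta\,n$ is adjacent in $H_\Gamma$ to all of $U$.

A uniform tuple is useful with probability at least
$$m^{-1/4}/6-r^2/n-n\theta^{r/2}\ge m^{-1/4}/7.$$

Generate $\mathcal C$ as follows. Take $\lfloor m/(2r)\rfloor$ independent uniform $r$-tuples and an independent uniform set $T$ of size $\lfloor m/2\rfloor$. Complete their union uniformly to size $m$. By symmetry, the result is a uniform $m$-set.

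With high probability one of the tuples is useful, and the first useful tuple $U$ satisfies $|T\cap Y_0(U)|\ge\sqrt m$. By (L2),
$$T\cap Y_0(U)\subset S(U)\subset\mathcal C.$$
Thus $S(U)$ is a clique of size at least $\sqrt m$. In both cases the output has size at least $m^c$ for a fixed $c>0$. $\square$

### Proof of Theorem 3.4

An omitted pattern has density zero in every graph of a hereditary class. The positive statements follow from Theorem 3.1 with $\tau=m/n$ when $m\ge C\log n$. For smaller $m$ in case 1, they follow from Theorem 3.2 with $\delta=1/2$.

For the lower bounds, divide $[n]$ into two nearly equal parts $A$ and $B$. Join each pair across the parts independently with probability $1/2$. Whatever is placed inside the parts, Assumption 3.1 holds with $\beta=1/5$ with high probability.

**Case 2.** Make $A$ independent and $B$ a clique, so that $H$ is split. Reveal $\mathcal C\cap A$ to the algorithm, and let $N$ be its common neighborhood in $B$ in the graph $G$.

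All subsets of $N$ of size $m-|\mathcal C\cap A|$ give $G$ the same likelihood, and other subsets of $B$ give it likelihood zero. Hence $\mathcal C\cap B$ is conditionally uniform over these subsets of $N$.

If $m\le\frac12\log_2n$, then with high probability $|N|\ge\sqrt n/4$ and $|\mathcal C\cap B|\ge m/3$. The number of equally likely candidates is then at least
$$\left(\frac{\sqrt n}{4m}\right)^{m/3}=n^{\omega(1)}.$$
A polynomial-length list therefore contains $\mathcal C$ with probability $o(1)$. By averaging, the same holds for some fixed sequence of admissible split backgrounds.

**Case 3.** Given an instance of the testing problem in Assumption 3.2 with $p=1/2$, add all edges inside $A$ and inside $B$. Under the planted hypothesis, the result is a co-bipartite background of the above form with an independent uniform clique.

Run the supposed recovery algorithm, and reject if a listed set is an $m$-clique of the original instance. Under the planted hypothesis this rejects with high probability. Under the null it rejects with probability $o(1)$, because $G(n,1/2)$ has no clique of size $3\log_2n$ with high probability. This contradicts Assumption 3.2. $\square$

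### Proof of Theorem 4.1

**Proof of 1.** Set
$$\alpha=\frac{\epsilon}{4(d+1)},\qquad s=n^{-\alpha},\qquad k=\left\lceil\frac{2(2d+5)}\alpha\right\rceil.$$
Let $c(u,v)$ be the number of common neighbors of $u$ and $v$ in $G$, divided by $n$. Following Zhang et al. (2017), compare nodes by
$$\Delta(v,v')=\max_{w\notin\{v,v'\}}|c(v,w)-c(v',w)|.$$

For every node $v$ and $k$-set $U$, let $T(v,U)$ consist of the common neighbors $v'$ of $U$ with $\Delta(v,v')\le\sqrt s$. Form the candidate set of all nodes that are equal or adjacent to each member of $T(v,U)$. Return the largest candidate that is a clique of size at least $n^\epsilon$, if there is one. This takes polynomial time.

Since $\max W<1$, the background has clique number $O(\log n)$ with high probability. This proves the claim under $H_0$.

Under $H_1$, with high probability every outside node has at most $(1+\max W)m/2$ neighbors in $\mathcal C$. A clique has only $O(\log n)$ outside nodes, so $\mathcal C$ is the unique largest clique. It remains to show that it is a candidate.

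Choose $x^*,y^*$ with $W(x^*,y^*)=0$, and put
$$M(x,y)=\int W(x,z)W(y,z)\,d\nu(z).$$
This function is Lipschitz. Balls of radius $s$ have measure at least $c_0n^{-\epsilon/4}$, and planting changes each $c(u,v)$ by at most $m/n=o(s)$. By the Chernoff and Hoeffding inequalities, the following hold with high probability.

- $|c(u,v)-M(x_u,x_v)|\le s$ for all $u\ne v$.
- Every node has at least three other nodes within distance $s$.
- At least $\sqrt m$ clique nodes lie within distance $s$ of $x^*$, and likewise for $y^*$.

The first statement gives
$$
\Delta(v,v')=O(\mathrm{dist}(x_v,x_{v'})+s). \tag{4}
$$
In the other direction, use the identity
$$\|W(x,\cdot)-W(y,\cdot)\|_{L^2(\nu)}^2=[M(x,x)-M(y,x)]+[M(y,y)-M(x,y)].$$
Choosing $w$ near $v$ and then near $v'$ in the definition of $\Delta$ gives
$$\|W(x_v,\cdot)-W(x_{v'},\cdot)\|_{L^2(\nu)}^2\le2\Delta(v,v')+O(s).$$
If this difference has absolute value $h$ at some point, it has absolute value at least $h/2$ on a ball of radius $\Omega(h)$. Its squared norm is then $\Omega(h^{d+2})$. Therefore
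$$
\Delta(v,v')\le\sqrt s\quad\Longrightarrow\quad\|W(x_v,\cdot)-W(x_{v'},\cdot)\|_\infty=O(s^{1/(2d+4)}). \tag{5}
$$

Using only the positions and $\mathcal C$, choose a node $v$ within distance $s$ of $y^*$, and a set $U$ of $k$ clique nodes within distance $s$ of $x^*$. By (5), every $v'\in T(v,U)$ satisfies
$$
W(x_u,x_{v'})\le s^{1/(2d+5)}\qquad\text{for all }u\in U. \tag{6}
$$
Condition (6) depends only on the positions and $U$. The expected number of outside nodes that satisfy it and are adjacent to all of $U$ is at most $ns^{k/(2d+5)}\le1/n$. Thus $T(v,U)\subset\mathcal C$ with high probability.

By (4), $T(v,U)$ contains every node of $\mathcal C\setminus U$ within distance $s$ of $y^*$. These nodes form a set of size at least $\sqrt m-k$ that is determined by the positions and $\mathcal C$. The probability that some outside node is adjacent to all of them is at most $n(\max W)^{\sqrt m-k}\to0$. The candidate for $(v,U)$ is therefore exactly $\mathcal C$.

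**Proof of 2.** Let $p=\min W$, and take an instance of the testing problem in Assumption 3.2. Add the edges of an independent latent variable graph with kernel $(W-p)/(1-p)$. This maps the null and planted distributions exactly to $H_0$ and $H_1$.

Suppose a polynomial-time test had both errors tending to zero. By averaging, we could fix the added graph and the test's random choices without increasing the sum of its errors. This would give polynomial-size circuits that contradict Assumption 3.2. $\square$

## References

Agrimonti, F., Bressan, M., and d'Orsi, T. (2025). On finding randomly planted cliques in arbitrary graphs. arXiv:2505.06725.

Alekseev, V. E. (1992). Range of values of entropy of hereditary classes of graphs. *Diskretnaya Matematika*, 4.

Alon, N., Krivelevich, M., and Sudakov, B. (1998). Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 13:457–466.

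Avrachenkov, K., Bobu, A., Litvak, N., and Michielan, R. (2025). Planted clique recovery in random geometric graphs. Preprint.

Bhaskara, A., Charikar, M., Chlamtáč, E., Feige, U., and Vijayaraghavan, A. (2010). Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *Proceedings of STOC*.

Bogerd, K., Castro, R. M., and van der Hofstad, R. (2020). Cliques in rank-1 random graphs: the role of inhomogeneity. *Bernoulli*, 26.

Bogerd, K., Castro, R. M., van der Hofstad, R., and Verzelen, N. (2021). Detecting a planted community in an inhomogeneous random graph. *Bernoulli*, 27.

Bollobás, B. and Thomason, A. (1997). Hereditary and monotone properties of graphs. In *The Mathematics of Paul Erdős II*. Springer.

Buhai, R.-D., Kothari, P. K., and Steurer, D. (2023). Algorithms approaching the threshold for semi-random planted clique. In *Proceedings of STOC*.

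Erdős, P. and Hajnal, A. (1989). Ramsey-type theorems. *Discrete Applied Mathematics*, 25.

Feige, U. (2021). Introduction to semirandom models. In *Beyond the Worst-Case Analysis of Algorithms*. Cambridge University Press.

Fox, J., Pach, J., and Suk, A. (2019). Erdős–Hajnal conjecture for graphs with bounded VC-dimension. *Discrete & Computational Geometry*, 61.

Fox, J., Roughgarden, T., Seshadhri, C., Wei, F., and Wein, N. (2020). Finding cliques in social networks: a new distribution-free model. *SIAM Journal on Computing*, 49.

Fox, J. and Sudakov, B. (2009). Density theorems for bipartite graphs and related Ramsey-type results. *Combinatorica*, 29.

Göbel, A., Ruff, J., and Schiller, L. (2025). Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. In *Proceedings of STOC*.

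Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics*, 41.

Kunisky, D. and Mao, S. (2026). Improved polynomial-time algorithms for detecting and recovering planted $\Theta(\sqrt n)$-cliques. arXiv:2609.24780.

Lovász, L. and Szegedy, B. (2010). Regularity partitions and the topology of graphons. In *An Irregular Mind*. Springer.

Sengupta, S. (2018). Anomaly detection in static networks using egonets. arXiv:1807.08925.

Zhang, Y., Levina, E., and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 104.
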